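# Alignment Power of Equivariant Node Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A siamese Graph Neural Network (GNN) aligns two graphs by embedding the nodes of each in $\mathbb R^d$ and solving a linear assignment problem on the inner products. Approximation theorems describe which embeddings a GNN can compute, but not how large $d$ must be. We answer this question for correlated Erdős–Rényi graphs of any fixed density and any fixed correlation $\rho\in(0,1)$. The smallest dimension allowing exact alignment of $n$ nodes with high probability is
$$\log n\cdot\rho^{-(2+o(1))\log\log n/\log\log\log n}.$$
Thus dimension $(\log n)^{1+o(1)}$ suffices at every noise level, while $O(\log n)$ fails as soon as the noise is positive. More generally, the optimal error exponent in dimension $d$ is, up to factors polylogarithmic in $d$, the sum of $\rho^{2|E(H)|}$ over the $d$ smallest connected rooted graphs $H$. The lower bound holds for all equivariant encoders, with no assumption on size, precision or margin. It persists if the inner product is replaced by a bilinear form chosen after seeing both graphs.

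## 1 Introduction

An equivariant GNN assigns a vector to each node without using the node labels. Its expressive power is usually measured by the inputs that it separates. For this purpose the dimension of the output is irrelevant, since one real number can encode the isomorphism class of a rooted graph. The dimension does matter when the vectors are used to recognize a node in a noisy copy of the graph.

**Siamese networks for graph alignment.** Azizian & Lelarge (2021) characterized the functions that equivariant GNNs can approximate. Following Nowak et al. (2018), they then applied one network to two correlated random graphs, multiplied the two embeddings, and extracted a permutation by linear assignment. On dense Erdős–Rényi graphs, their theorem shows that the architecture is no restriction: outside a set of vanishing probability, every equivariant map can be approximated. What remains is that each node must be summarized by $d$ numbers before the other graph is seen. We ask what can be achieved with $d$ such numbers.

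**Alignment power at a given dimension.** The signed count of a connected rooted graph with $k$ edges is a node feature whose correlation across the two graphs is $\rho^k$. There are only finitely many such features for each $k$, however large $n$ is. Additional coordinates of this kind are therefore less and less informative. We show that the $d$ best counts give essentially the best error exponent in dimension $d$. Nonlinear encodings, and encodings that exploit unbounded precision, gain at most a factor polylogarithmic in $d$ in this exponent.

**Exact alignment.** These bounds hold far enough to locate the threshold for exact alignment. If $O(\log n)$ nodes were matched in advance, adjacency to them would give a successful embedding of dimension $O(\log n)$ for the other nodes. Without such seeds, the dimension must be larger by an unbounded factor, whose logarithm we determine to first order.

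**Outline and contribution.** Section 2 discusses earlier work and fixes notation, and Section 3 defines the networks. The main results are in Section 4. The lower bound rests on a general decoupling theorem, stated in Section 5. All proofs are in the appendix.

## 2 Related work

Many alignment algorithms compare vertex signatures. For dense graphs, the degree profiles of Ding et al. (2021) and the signatures of Mao et al. (2021) require $\rho\to1$. The closest positive result is that of Mao et al. (2023). They take inner products of signed counts of rooted trees, and succeed with polynomially many coordinates when $\rho^2$ exceeds Otter's constant, about $0.338$. Our encoder uses their idea, with a different family of graphs and exponential tail bounds in place of a second moment bound.

Other algorithms improve the noise tolerance or the running time by working on the two graphs jointly (Barak et al., 2019; Ding & Li, 2023; Cheng et al., 2026). On the learning side, Lagesse & Lelarge (2025) use siamese alignment as a benchmark, Lelarge (2025) chains several networks, and Zhang et al. (2026) give margin conditions under which an encoder tolerates perturbations. To our knowledge, no earlier work determines the dimension that these embeddings need.

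Sums of $\rho^{2|E(H)|}$ over unlabeled graphs appear in Mao et al. (2023) and Ganassali et al. (2024). The scale $\log n$ is familiar from Gaussian database alignment (Dai et al., 2019). For dimension bounds in retrieval with a prescribed relevance matrix, see Bangachev et al. (2026).

Several of our tools are known. The Gaussian and Hermite limits of signed counts go back to Janson (1994). Quantitative and rooted versions appear in Kaur & Röllin (2021), Maugis (2020) and Jones & Pesenti (2024), and we prove the version that we need for graphs of growing size. We normalize embeddings by the method of Forster (2002), in the subspace form of Diakonikolas et al. (2021). Our test polynomial follows constructions of Newman (1964) and Beigel et al. (1995). Lemma 11 is inspired by the principle that a short message reveals little about weakly correlated data (Hadar et al., 2019).

### 2.1 Notations: correlated graphs

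Fix $q,\rho\in(0,1)$. Constants $c,C>0$ depend only on these two numbers. We write *whp* for "with probability tending to one as $n\to\infty$".

Let $A\sim G(n,q)$. Independently for each potential edge, $B$ copies the entry of $A$ with probability $\rho$ and otherwise resamples it. This is the model used by Azizian & Lelarge, with noise level $(1-\rho)(1-q)$.

Put $\chi_{ij}(A)=(A_{ij}-q)/\sqrt{q(1-q)}$, and $\chi_T=\prod_{ij\in T}\chi_{ij}$ for an edge set $T$. The $\chi_T$ form an orthonormal basis, and
$$\mathbb E\,\chi_T(A)\chi_{T'}(B)=\rho^{|T|}\mathbf 1\{T=T'\}.\tag{1}$$
Hypercontractivity (O'Donnell, 2014, Thm. 10.21) states that a polynomial $f$ of degree $j$ in the entries of $A$ and $B$ satisfies
$$\|f\|_p\le(Cp)^{j/2}\|f\|_2\qquad(p\ge2).\tag{2}$$

We set
$$\ell=\log\log n,\qquad D=\lfloor\log n/\ell^2\rfloor,$$
so that $D^{O(D)}=n^{o(1)}$. A *pair* is an ordered pair of distinct nodes, and $\operatorname{av}$ denotes a uniform average.

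### 2.2 Definitions: patterns and signed counts

A *pattern* $H$ is a simple graph without isolated vertices. Some of its vertices, the *roots*, are elements of $[n]$, and the others are *free*. Patterns are considered up to isomorphisms fixing the roots, and $|H|$ is the number of edges. At most $(Cj)^j$ patterns have $j\geq1$ edges and roots in a given set of four nodes.

A *copy* of $H$ is the image of its edge set under an injection into $[n]$ that fixes the roots. The signed count of $H$ is
$$\phi_H=(\text{number of copies})^{-1/2}\sum_{T\text{ copy of }H}\chi_T.$$

An *atom* is either an edge between two roots, or a pattern whose free vertices induce a nonempty connected graph and meet every edge. Each pattern decomposes uniquely as $H=\sum_a m_a(H)\,a$, where the sum glues atoms along their common roots.

For $t\in\{1,2\}$, let $\mathcal H_t$ be the set of patterns with at most $D$ edges, roots in $[t]$, and a root in every connected component. It includes the empty pattern and has $n^{o(1)}$ elements. For a tuple $e$ of $t$ distinct nodes, let $H(e)$ be $H$ with its roots renamed by $e$, and put
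$$\Phi_e=(\phi_{H(e)})_{H\in\mathcal H_t}.$$
Let $\mathcal A$ be the set of atoms in $\mathcal H_2$.

## 3 Siamese network definitions

**Definition 1.** An *encoder* of dimension $d$ is any map $x$ from graphs on $[n]$ to $(\mathbb R^d)^n$ such that $x_{\sigma(i)}(\sigma\star G)=x_i(G)$ for every permutation $\sigma$. Here $\sigma\star G$ is the relabeled graph. Equivariant maps indexed by pairs are defined in the same way.

Two encoders $x,y$ and a matrix $M\in\mathbb R^{d\times d}$ give the scores
$$S_{ij}=x_i(A)^\top M\,y_j(B).$$
The *siamese* case is $y=x$ and $M=I$. The output is a permutation $\pi$ maximizing $\sum_iS_{i\pi(i)}$. By equivariance, we may take the hidden permutation to be the identity. The alignment is *exact* if the identity is the unique maximizer.

A pair $(i,j)$ is *inverted* if $S_{ii}+S_{jj}\le S_{ij}+S_{ji}$, that is, if
$$(x_i(A)-x_j(A))^\top M\,(y_i(B)-y_j(B))\le0.\tag{3}$$
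One inverted pair rules out exact alignment. It also prevents the diagonal entries from all being strict row maxima.

If a fraction $\beta$ of the pairs is inverted, then some maximizer misplaces at least $\beta n/4$ nodes. Indeed, a maximal family of disjoint inverted pairs has at least this size. Starting from any maximizer, swap each pair of the family whose two nodes are both fixed. This does not decrease the objective.

## 4 Theoretical results for siamese networks

### 4.1 Capacity of $d$ coordinates

List the connected graphs with one root and at least one edge, up to isomorphism, as $H_1,H_2,\dots$ with $|H_1|\le|H_2|\le\cdots$. Define
$$\Sigma(d)=\sum_{s=1}^d\rho^{2|H_s|}.$$
This quantity depends on neither $n$ nor $q$.

**Proposition 2.** *As $d\to\infty$, we have $|H_d|=(1+o(1))\log d/\log\log d$ and*
$$\Sigma(d)=d\,\rho^{(2+o(1))\log d/\log\log d}.$$

### 4.2 Alignment power at a given dimension

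**Theorem 3.** *For large $n$ and every $d\le\log^2n$, there is an encoder of dimension $d$ whose siamese scores satisfy, for all $i\ne j$,*
$$\mathbb P\big(S_{ii}\le\tfrac23\rho\Sigma(d)\big)+\mathbb P\big(S_{ij}\ge\tfrac13\rho\Sigma(d)\big)\le6e^{-c\Sigma(d)}+n^{-3}.$$

The converse is our main contribution.

**Theorem 4.** *Let $d=d(n)\geq1$ satisfy $\Sigma(d)\log^6(2d)\le\log n/\ell^3$, and let $x,y$ be any encoders of dimension $d$. Then whp, simultaneously for all $M\in\mathbb R^{d\times d}$, the fraction of inverted pairs is at least*
$$\exp\big(-C\,\Sigma(d)\log^6(2d)\big).$$

Since $M$ may depend on both graphs, the theorem also covers decoders that first fit a linear map between the two embeddings.

Let $n\to\infty$ and then $d\to\infty$. The two theorems show that the smallest expected fraction of inverted pairs in dimension $d$ is
$$\exp\big(-d\,\rho^{(2+o(1))\log d/\log\log d}\big).$$

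### 4.3 Exact alignment results for GNNs

**Corollary 5.** *Let $\kappa=\log\log n/\log\log\log n$ and fix $\varepsilon\in(0,1)$.*

1. *If $d\ge\rho^{-(2+\varepsilon)\kappa}\log n$, some siamese encoder of dimension $d$ aligns exactly whp. It can be taken to be a message passing GNN, or a folklore GNN of order 2.*
2. *If $d\le\rho^{-(2-\varepsilon)\kappa}\log n$, then for any two encoders, whp no matrix $M$ gives an exact alignment. Moreover, for every $M$ some maximizer misplaces $n^{1-o(1)}$ nodes.*

The first statement bounds the output dimension only. It does not bound the size of the hidden layers.

## 5 Expressiveness of low-dimensional embeddings

We now state the general result behind Theorem 4. It compares the average of a kernel over correctly matched pairs with its average over unrelated pairs.

Fix an integer $2\le k_0\le D$. Call an atom of $\mathcal A$ *low* if it has fewer than $k_0$ edges. Let $m_0$ be the number of low atoms, and let $\Phi_e^{\rm lo}$ collect the corresponding coordinates of $\Phi_e$. A pair $e$ is *tame* in $G$ if $|\Phi_e^{\rm lo}(G)|\le2\sqrt{m_0}$.

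Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Take $1\le K=o(D)$ and $L\ge\log(2d)$. Fix a continuous map $\psi:\mathbb B\to[-1,1]^s$ with $\psi(0)=0$ and $s\le e^K$. A kernel $F(u,v)=\psi(u)^\top Q\psi(v)$ is *admissible* if:

- $\sum_{i,j}|Q_{ij}|\le e^{2K}$;
- $1\le1+F\le e^K$ on $\mathbb B^2$;
- $\log(1+F)$ is $e^L$-Lipschitz in $v$.

**Theorem 6.** *Let $G\mapsto(u_e(G))_e$ and $G\mapsto(v_e(G))_e$ be equivariant maps indexed by pairs, with values in $\mathbb B$, that vanish on pairs which are not tame. Then whp every admissible kernel satisfies*
$$\left|\log\frac{1+\operatorname{av}_eF(u_e(A),v_e(B))}{1+\operatorname{av}_{e,e'}F(u_e(A),v_{e'}(B))}\right|\le C_0\Big(m_0+\rho^{k_0}K+\sqrt{KL\,\Sigma(d)}\Big),$$
*where $C_0$ depends only on $q$ and $\rho$.*

We apply this to normalized differences of embeddings. Over unrelated pairs, the bilinear form in (3) has a symmetric distribution. Over matched pairs, exact alignment would force it to be positive. A suitable polynomial of the form distinguishes these two situations by more than Theorem 6 allows.

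## 6 Conclusion

We determined how the alignment power of equivariant embeddings grows with their dimension on dense correlated random graphs. Exact alignment needs slightly more than logarithmic dimension, and the excess is governed by the noise and by the number of small rooted graphs.

Two questions remain open. Our lower bound forces $n^{1-o(1)}$ errors, so it does not exclude accuracy $1-o(1)$ in smaller dimension. Also, direct evaluation of our encoder takes time $n^{O(\kappa)}$, and we do not know whether networks of polynomial size attain the threshold.

## A Gaussian approximation of signed counts

### A.1 General notations

Let $R\subset[n]$ contain the roots of $H$. Define $\phi_H^R$ like $\phi_H$, but using only the copies whose free vertices avoid $R$. For fixed $R$ these functions are orthonormal. Those with $|H|\le D$ span the polynomials of degree at most $D$ that are invariant under the permutations fixing $R$ pointwise. For $|H|=O(D)$ and $|R|\le\sqrt n$, counting the discarded copies gives
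$$\|\phi_H-\phi_H^R\|_2^2=O(D|R|/n).\tag{4}$$

Attach independent variables $\xi_a$ to the atoms. The variable $\xi_a$ is standard Gaussian if $a$ has a free vertex, and is distributed as $\chi_{12}$ otherwise. With $h_m$ the orthonormal Hermite polynomials, put
$$h_H(\xi)=\prod_ah_{m_a(H)}(\xi_a).$$
These functions are orthonormal.

By Hölder's inequality and (2), any product of variables $\phi_a$ and $\xi_a$ with $O(D)$ edges in total has $L^p$ norm at most $n^{o(1)}$, for each fixed $p$. The same holds for $\phi_H$ and $h_H(\xi)$ when $|H|=O(D)$.

A quantity is *negligible* if it is $O(n^{-c})$ for some $c>0$. We write $X\approx Y$ if $\mathbb E|X-Y|$ is negligible. When all fixed moments are at most $n^{o(1)}$, interpolation makes the difference negligible in each fixed $L^p$. All estimates below are uniform over the patterns and equivariant maps involved.

### A.2 A coupling

**Lemma 7.** *Consider at most $n^{1/1000}$ patterns, each with at most $2D$ edges and four roots. Then $A$ and $\xi$ can be coupled so that $\phi_H(A)\approx h_H(\xi)$ for each of them.*

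*Proof.* **Step 1: products.** We claim that if $H$ has at most $4D$ edges and eight roots, then
$$\big\|\phi_H-h_H((\phi_a)_a)\big\|_2\le n^{-1/2+o(1)}.\tag{5}$$
Let $R$ be its set of roots. By (4), we may replace $\phi_H$ by $\phi^R_H$. Edges between roots then factor out of both terms, so assume that there are none.

Consider a product $\prod_a\phi_a^{m_a}$ with $m_a\le m_a(H)$. If $a$ has $v_a$ free vertices, then $\phi_a$ is a sum over injections, multiplied by $(1+O(D^2/n))(\operatorname{aut}(a)n^{v_a})^{-1/2}$. Expand the product, and group the tuples of injections according to which free vertices coincide with each other or with a root. Reduce repeated edges using the identity $\chi^j=\mathbb E\chi^j+(\mathbb E\chi^{j+1})\chi$.

This gives $D^{O(D)}$ terms. By orthonormality of the $\chi_T$, the $L^2$ norm of a term is at most $D^{O(D)}$ times a product over its classes of coinciding free vertices. A class of size $b$ contributes:

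- $n^{-b/2}$ if it lies on a root;
- $n^{1-b/2}$ if it is off the roots and isolated after the reduction;
- $n^{(1-b)/2}$ otherwise.

A singleton off the roots is never isolated. Hence the norm is at most $n^{-1/2+o(1)}$, unless all classes are off the roots and each is a singleton or an isolated class of size two.

In a remaining term, suppose that two free vertices coincide. All their edges are doubled, so their free neighbors coincide as well. By connectivity, their two atoms are identified by an isomorphism fixing the roots. The remaining terms therefore correspond to partial matchings between equal atoms, and each matched couple contributes $1+O(D^2/n)$ in total.

Since $\operatorname{aut}(\sum m_aa)=\prod m_a!\operatorname{aut}(a)^{m_a}$, we obtain, up to $n^{-1/2+o(1)}$ in $L^2$,
$$\prod_a\phi_a^{m_a}=\sum_{(j_a)}\Big[\prod_a\binom{m_a}{2j_a}(2j_a-1)!!\sqrt{(m_a-2j_a)!}\Big]\,\phi^R_{\sum_a(m_a-2j_a)a}.$$
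These are exactly the coefficients of the monomial in the Hermite basis. The coefficients of the polynomial $h_H$ have absolute sum at most $D^{O(D)}$, so (5) follows by linearity.

**Step 2: atoms.** Now let $R$ be the set of all roots in the family. Let $W=(\phi_a^R)_a$, where $a$ ranges over the atoms of the family that have a free vertex. This vector is centered, has identity covariance and dimension at most $2Dn^{1/1000}$, and is independent of the entries inside $R$.

We use the following case of Reinert & Röllin (2009, Thm. 2.1). Suppose that $(W,W+\Delta)$ is exchangeable and $\mathbb E[\Delta_a\mid W]=-\lambda_aW_a$ with $\lambda_a>0$. Then, for a standard Gaussian vector $Z$,
$$|\mathbb Eg(W)-\mathbb Eg(Z)|\le\frac{|g|_2}4\sum_{a,b}\frac{\sqrt{\operatorname{Var}\mathbb E[\Delta_a\Delta_b\mid W]}}{\lambda_a}+\frac{|g|_3}{12}\sum_{a,b,b'}\frac{\mathbb E|\Delta_a\Delta_b\Delta_{b'}|}{\lambda_a},\tag{6}$$
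where $|g|_j$ bounds the partial derivatives of order $j$.

Resample one uniformly chosen entry of $A$, so that $\lambda_a=|a|/\binom n2$. With $\mathcal N\chi_T=|T|\chi_T$, we have
$$\tbinom n2\,\mathbb E[\Delta_a\Delta_b\mid A]=(|a|+|b|-\mathcal N)(W_aW_b).$$
By (4) and (5), $W_aW_b$ is a constant plus a multiple of $\phi_{a+b}$, up to $n^{-1/2+1/2000+o(1)}$ in $L^2$. The operator above annihilates $\phi_{a+b}$, and has norm at most $4D$ on polynomials of degree at most $|a|+|b|$. So each summand of the first sum in (6) is at most $n^{-1/2+1/2000+o(1)}$.

Let $I_{ij}$ be the fraction of the copies in $W_a$ that contain the edge $ij$. Every edge of $a$ has a free endpoint, so $I_{ij}=O(D/n)$. Also $\sum_{ij}I_{ij}=|a|$. By (2),
$$\tbinom n2\,\mathbb E|\Delta_a|^3\le n^{o(1)}\sum_{ij}I_{ij}^{3/2}\le n^{-1/2+o(1)}.$$
Using Hölder's inequality in the second sum, we conclude that (6) is at most $n^{-0.49}\max(|g|_2,|g|_3)$.

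Smooth a 1-Lipschitz function by Gaussian noise of standard deviation $n^{-1/7}$. This changes it by $o(n^{-1/8})$ and gives $|g|_2,|g|_3=O(n^{2/7})$. Kantorovich duality therefore yields a coupling with $\mathbb E|W-Z|\le n^{-1/8}$. Construct it independently of the entries inside $R$. Set $\xi_a=Z_a$ for atoms with a free vertex, and $\xi_a=\chi_a$ for edges between roots.

**Step 3: patterns.** By (4) and interpolation between $L^1$ and $L^4$, we have $\|\phi_a-\xi_a\|_2\le n^{-1/24+o(1)}$. In each monomial of $h_H$, replace the factors $\phi_a$ by $\xi_a$ one at a time. The moment bounds of A.1 and (5) give $\|\phi_H-h_H(\xi)\|_1\le n^{-1/24+o(1)}$. ∎

### A.3 Empirical orthogonality

**Lemma 8.** *For $t\in\{1,2\}$, averaging over tuples of $t$ distinct nodes,*
$$\operatorname{av}_e\Phi_e(A)\Phi_e(A)^\top\approx I,\qquad\operatorname{av}_e\Phi_e(A)\Phi_e(B)^\top\approx\operatorname{diag}(\rho^{|H|})_{H\in\mathcal H_t}.$$

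*Proof.* Consider the $(H,H')$ entry of the second average. By (1) and Lemma 7, its mean is $\rho^{|H|}\mathbf 1\{H=H'\}$ up to a negligible error.

Its second moment is an average over two tuples $e,e'$. Overlapping tuples contribute at most $n^{-1+o(1)}$. For disjoint tuples, $H(e)$ and $H(e')$ share no atom, so Lemma 7 gives $\phi_{H(e)}\phi_{H(e')}\approx\phi_{H(e)+H(e')}$. By (1) and Lemma 7 again, the second moment is $\rho^{2|H|}\mathbf 1\{H=H'\}$ up to a negligible error. The variance is thus negligible.

There are $n^{o(1)}$ entries, which proves the second claim. The first follows by the same computation with $B=A$. ∎

## B Proof of the decoupling theorem

Throughout this section, $e$ ranges over pairs.

### B.1 A Parseval identity on the observed graphs

**Lemma 9.** *Let $f,g$ be equivariant maps indexed by pairs, with values in $[-1,1]$. Put $\hat f(G)=\operatorname{av}_ef_e(G)\Phi_e(G)$, and define $\hat g$ likewise. Then*
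$$\mathbb E\Big|\operatorname{av}_ef_e(A)g_e(B)-\sum_{H\in\mathcal H_2}\rho^{|H|}\hat f_H(A)\hat g_H(B)\Big|\le C\rho^{D/2}.$$

*Proof.* Negligible errors are $o(\rho^D)$, so we may ignore them.

Apply Lemma 8, and apply (2) with $p=\log n$. Outside a permutation-invariant set of graphs of negligible probability, the matrix $\operatorname{av}_e\Phi_e\Phi_e^\top$ is negligibly close to $I$, and $\max_e|\Phi_e|\le n^{o(1)}$. By Cauchy–Schwarz, we may set $f=g=0$ on the exceptional set.

For each graph, write $f=f^0+f^1$. Here $f^0$ is the orthogonal projection of $e\mapsto f_e$ onto the span of the coordinates of $e\mapsto\Phi_e$. Decompose $g$ in the same way. All four parts are equivariant, have mean square at most 1 over the pairs, and are bounded by $n^{o(1)}$.

The coefficient vector of $f^0$ is negligibly close to $\hat f$. Hence Lemma 8 gives
$$\operatorname{av}_ef^0_e(A)g^0_e(B)\approx\sum_H\rho^{|H|}\hat f_H(A)\hat g_H(B).$$
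It remains to bound $\operatorname{av}_ef_e^1(A)w_e(B)$ for $w\in\{g^0,g^1\}$. The term $\operatorname{av}_ef^0_e(A)g^1_e(B)$ is handled symmetrically.

Put $P=f^1_{(1,2)}f^1_{(3,4)}$ and $P'=w_{(1,2)}w_{(3,4)}$. By equivariance, both have $L^2$ norm at most $1+o(1)$. Discarding overlapping pairs and using (1),
$$\mathbb E\big(\operatorname{av}_ef^1_e(A)w_e(B)\big)^2\approx\mathbb E\,P(A)P'(B)\le2\rho^D+2\|P^{\le D}\|_2,$$
where $P^{\le D}$ is the part of degree at most $D$. We show that this part is negligible.

The function $P$ is invariant under the permutations fixing $1,2,3,4$. By A.1, it suffices to show that $\mathbb E[P\phi_H]$ is negligible for each of the $n^{o(1)}$ patterns with roots in $[4]$ and at most $D$ edges. Put $T(e,e')=\phi_{H(e,e')}$ for disjoint pairs, and $T(e,e')=0$ otherwise. By equivariance,
$$\mathbb E[P\phi_H]\approx\mathbb E\operatorname{av}_{e,e'}f_e^1f^1_{e'}T(e,e').\tag{7}$$

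Suppose first that no atom of $H$ has roots in both $\{1,2\}$ and $\{3,4\}$. Then $H(e,e')=H'(e)+H''(e')+H^\circ$, where $H',H''\in\mathcal H_2$ and $H^\circ$ has no root. For disjoint pairs, Lemma 7 gives
$$T(e,e')\approx\phi_{H'(e)}\phi_{H''(e')}\phi_{H^\circ}.$$
Substitute this product for all $e,e'$, at negligible cost. The average in (7) then has the factor $\operatorname{av}_ef^1_e\phi_{H'(e)}=0$.

Suppose next that some atom has roots in both sets. Two applications of Cauchy–Schwarz give
$$\big|\operatorname{av}_{e,e'}f^1_ef^1_{e'}T(e,e')\big|^4\le\operatorname{av}_{e_1,\dots,e_4}T(e_1,e_2)T(e_3,e_2)T(e_3,e_4)T(e_1,e_4).$$
Overlapping quadruples have negligible expected contribution. For disjoint ones, replace the four counts by their versions $h(\xi)$, using Lemma 7. An atom with roots in both $e_1$ and $e_2$ occurs only in the first factor, so the resulting product has mean zero.

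Thus (7) is negligible in both cases. ∎

### B.2 Reduction to a Gaussian model

From now on, $\xi=(\xi_a)_{a\in\mathcal A}$ and $h(\xi)=(h_H(\xi))_{H\in\mathcal H_2}$. A *rule* is a Markov kernel that produces $U\in\mathbb B$ from $\xi$, with $U=0$ whenever $|\xi^{\rm lo}|>3\sqrt{m_0}$.

**Lemma 10.** *In the setting of Theorem 6, whp there is a rule, depending on $A$, such that*
$$\big\|\operatorname{av}_e\psi(u_e(A))\Phi_e(A)^\top-\mathbb E\,\psi(U)h(\xi)^\top\big\|_F$$
*is negligible. The expectation is over $(\xi,U)$ only.*

*Proof.* The matrices $\mathbb E\psi(U)h(\xi)^\top$ given by rules form a convex set. For a matrix $\theta$ with $\|\theta\|_F\le1$, put
$$\Psi_\theta(z)=\max_{u\in\mathbb B}\psi(u)^\top\theta z.$$
Then $0\le\Psi_\theta(z)\le\sqrt s|z|$. This function is $\sqrt s$-Lipschitz in $z$ and $\sqrt s|z|$-Lipschitz in $\theta$.

The support function of the convex set is $\mathbb E\,\Omega_\theta(\xi)$, where
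$$\Omega_\theta(\xi)=\mathbf 1\{|\xi^{\rm lo}|\le3\sqrt{m_0}\}\,\Psi_\theta(h(\xi)).$$
By separation, the distance from the empirical matrix to this set is at most
$$Y=\sup_{\|\theta\|_F\le1}\Big[\operatorname{av}_e\mathbf 1\{e\text{ tame}\}\Psi_\theta(\Phi_e)-\mathbb E\,\Omega_\theta\Big]\ge0.$$

By symmetry and Jensen's inequality, $\mathbb EY$ can only increase if we average over just $N=\lfloor n^{1/2000}\rfloor$ fixed disjoint pairs. These pairs involve distinct atoms. Lemma 7 therefore couples their vectors $\Phi_e$ with vectors $h(\xi^e)$, where the $\xi^e$ are independent copies of $\xi$.

If $e$ is tame and $|(\xi^e)^{\rm lo}|>3\sqrt{m_0}$, then $|\Phi_e-h(\xi^e)|\ge1$. Consequently,
$$\mathbf 1\{e\text{ tame}\}\Psi_\theta(\Phi_e)\le\Omega_\theta(\xi^e)+\sqrt s\,|\Phi_e-h(\xi^e)|\,\big(1+|h(\xi^e)|\big).$$
The last term has negligible mean, since $s\le n^{o(1)}$.

The unit ball of matrices $\theta$ has a $1/N$-net with at most $(3N)^{s|\mathcal H_2|}$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums give
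$$\mathbb E\sup_\theta\Big[\frac1N\sum_e\Omega_\theta(\xi^e)-\mathbb E\,\Omega_\theta\Big]\le Cs|\mathcal H_2|\sqrt{\frac{\log(3N)}N}.$$
This is negligible, and Markov's inequality concludes the proof. ∎

### B.3 Decoupling in the Gaussian model

Let the couples $(\xi_a,\zeta_a)$, $a\in\mathcal A$, be independent. Each is standard Gaussian with correlation $\rho^{|a|}$, except that the edge between the roots has the law of $(\chi_{12}(A),\chi_{12}(B))$. Two rules produce $U$ from $\xi$ and $V$ from $\zeta$, using independent randomness. Let $\mathbb E_0$ denote expectation when $\xi$ and $\zeta$ are independent instead.

**Lemma 11.** *For all rules and every admissible kernel,*
$$\Big|\log\frac{1+\mathbb EF(U,V)}{1+\mathbb E_0F(U,V)}\Big|\le C\Big(m_0+\rho^{k_0}K+\sqrt{KL\,\Sigma(d)}\Big).$$

*Proof.* We use Gaussian concentration (Boucheron et al., 2013, Thm. 5.5). It states that a $\sigma$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{\lambda(g-\mathbb Eg)}\le\lambda^2\sigma^2/2$.

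**Low atoms.** We have $F(U,V)=0$ unless $|\xi^{\rm lo}|,|\zeta^{\rm lo}|\le3\sqrt{m_0}$. On this region, the density of $(\xi^{\rm lo},\zeta^{\rm lo})$ with respect to the product of its marginals lies between $e^{-Cm_0}$ and $e^{Cm_0}$. At a cost of $Cm_0$, we may therefore assume that $\xi^{\rm lo}$ and $\zeta^{\rm lo}$ are independent.

**A Lipschitz bound.** The remaining coordinates $\xi^{\rm hi}$ and $z=\zeta^{\rm hi}$ are Gaussian. On them, put $\Lambda=\operatorname{diag}(\rho^{|a|})$ and $\Gamma=\Lambda(I-\Lambda^2)^{-1/2}$. Then
$$\xi^{\rm hi}=(I-\Lambda^2)^{1/2}(\Gamma z+\omega),$$
where $\omega$ is an independent standard Gaussian vector. For $w\in\mathbb B$, define
$$g_w(z)=\log\mathbb E[1+F(U,w)\mid z],\qquad b_w=\log\mathbb Ee^{g_w(z)}.$$
Both lie in $[0,K]$. The two quantities to compare are $\mathbb Ee^{g_V(z)}$ and $\mathbb Ee^{b_V}$.

We can write $g_w(z)=\tilde g(\Gamma z)$, where $\tilde g(t)=\log\mathbb E f(t+\omega)$ for some function $1\le f\le e^K$. The gradient $\mu=\nabla\tilde g(t)$ is the mean of $\omega$ under a law of density at most $e^K$ with respect to the Gaussian law. Jensen's inequality applied to $e^{\langle\mu,\omega\rangle}$ gives $e^{|\mu|^2}\le e^{K+|\mu|^2/2}$. Hence
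$$|g_w(z)-g_w(z')|\le\sqrt{2K}\,|\Gamma(z-z')|.\tag{8}$$

**Uniformity in $w$.** Let $\Xi(z)=\sup_w|g_w(z)-\mathbb Eg_w|$ and $k=|H_d|$. Proposition 2 gives $k\le CL$.

An atom with $j$ edges is connected and has at most $j+1$ vertices. Thus $\mathcal A$ has at most $j+2$ times as many atoms with $j$ edges as there are connected graphs with one root and $j$ edges. It follows that
$$\sum_{a\in\mathcal A,\ |a|<k}\rho^{2|a|}\le(k+1)\Sigma(d),\qquad d\rho^{2k}\le\Sigma(d).$$

By (8), setting to zero the coordinates of $z$ with $|a|<k$ changes $\mathbb E\,\Xi$ by at most $C\sqrt{KL\Sigma(d)}$. After this change, each $g_w$ is $C\sqrt K\rho^k$-Lipschitz in $z$.

The map $w\mapsto g_w(z)$ is $e^L$-Lipschitz. At an additive cost of 2, we may thus restrict $w$ to a net of at most $(3e^L)^d$ points. By Gaussian concentration, the expected maximum over this net is at most $C\sqrt K\rho^k\sqrt{dL}$. Altogether,
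$$\mathbb E\,\Xi\le2+C\sqrt{KL\,\Sigma(d)}.$$

**Conclusion.** By (8), the original functions $g_w$ and $\Xi$ are $\sigma$-Lipschitz with $\sigma=C\sqrt K\rho^{k_0}$. In particular, $0\le b_w-\mathbb Eg_w\le\sigma^2/2$. Outside an event of probability at most $e^{-K-1}$,
$$\sup_w|g_w(z)-b_w|\le\mathbb E\,\Xi+\sigma\sqrt{2K+2}+\sigma^2/2\le\mathbb E\,\Xi+C\rho^{k_0}K.$$
The exceptional event contributes at most $1/e$ to each of $\mathbb Ee^{g_V(z)}$ and $\mathbb Ee^{b_V}$. Both are at least 1, so the lemma follows. ∎

### B.4 Proof of Theorem 6

Apply Lemma 9 to the $s^2$ choices of a coordinate of $\psi(u_e)$ and a coordinate of $\psi(v_e)$. Since $s^2\rho^{D/4}\to0$, whp all the errors are at most $\rho^{D/4}$. Fix such graphs $A,B$ for which Lemma 10 also provides rules $U,V$.

The functions $h_H$ built from the atoms of $\mathcal A$ form an orthonormal basis, and
$$\mathbb E\,h_H(\xi)h_{H'}(\zeta)=\rho^{|H|}\mathbf 1\{H=H'\}.$$
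The patterns outside $\mathcal H_2$ have more than $D$ edges. Together they contribute at most $\rho^D$ to each entry of $\mathbb E\psi(U)\psi(V)^\top$. Hence, entrywise,
$$\operatorname{av}_e\psi(u_e(A))\psi(v_e(B))^\top=\mathbb E\,\psi(U)\psi(V)^\top+O(\rho^{D/4}).$$
The column of the empty pattern in Lemma 10 gives the same estimate with $\operatorname{av}_{e,e'}$ on the left and $\mathbb E_0$ on the right.

Since $e^{2K}\rho^{D/4}\to0$, the two averages in Theorem 6 equal $\mathbb EF(U,V)+o(1)$ and $\mathbb E_0F(U,V)+o(1)$, uniformly over admissible kernels. Lemma 11 concludes the proof. ∎

## C Proofs for siamese networks

### C.1 Proof of Proposition 2

Let $\tau_k$ be the number of connected graphs with one root and $k$ edges. We know that $\tau_k\le(Ck)^k$. For a lower bound, take $v=\lceil k/\log k\rceil$ and count the graphs on $[v]$ that contain a fixed Hamiltonian path:
$$\tau_k\ge\frac1{v!}\binom{\binom{v-1}2}{k-v+1}=k^{(1-o(1))k}.$$
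This gives the estimate of $|H_d|$. For each fixed $\varepsilon\in(0,1)$,
$$d\rho^{2|H_d|}\le\Sigma(d)\le d^{1-\varepsilon}+d\rho^{2|H_{\lceil d^{1-\varepsilon}\rceil}|}.$$
Let $d\to\infty$ and then $\varepsilon\to0$. ∎

### C.2 Proof of Theorem 3

Write $\lambda_s=\rho^{|H_s|}$ and $\Sigma=\Sigma(d)\geq\rho^2$. For a node $z$ of a graph $G$, let
$$w_z(G)=\big(\lambda_s^{1/2}\phi_{H_s(z)}(G)\big)_{s\le d},$$
with counts taken on the node set of $G$. The encoder is
$$x_i(G)=n^{-1/2}\sum_{z\ne i}\chi_{iz}(G)\,w_z(G-i).$$
It is equivariant, and $|H_d|=O(\ell)$ by Proposition 2.

Fix $i\ne j$, and let $z$ range over the other nodes. Let $X$ and $Y$ have rows $n^{-1/2}w_z(A-i-j)$ and $n^{-1/2}w_z(B-i-j)$, and put $Q=XY^\top$. The vectors
$$\alpha=(\chi_{iz}(A))_z,\qquad\gamma=(\chi_{iz}(B))_z,\qquad\gamma'=(\chi_{jz}(B))_z$$
are jointly independent of $Q$.

Condition on $A-i$. Orthonormality of the $\chi_{iz}$ and (4) give $\mathbb E|x_i(A)-X^\top\alpha|^2=O(dD/n)$. The same holds for $x_i(B)$ and $x_j(B)$. Therefore
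$$S_{ii}\approx\alpha^\top Q\gamma,\qquad S_{ij}\approx\alpha^\top Q\gamma'.$$
Lemma 8 on $n-2$ nodes gives
$$X^\top X\approx Y^\top Y\approx\operatorname{diag}(\lambda_s),\qquad X^\top Y\approx\operatorname{diag}(\lambda_s^2).$$

All these errors are polynomials of degree $O(D)$ with negligible $L^2$ norm. Apply (2) with a large constant $p$. With probability at least $1-n^{-4}$, all of them are negligible. In particular,
$$\operatorname{tr}Q=\Sigma+o(1),\qquad\|Q\|_F^2=\Sigma+o(1),\qquad\|Q\|_{\rm op}\le1.$$

Condition on a matrix $Q$ with these three properties. We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). A quadratic form with matrix $T$ in independent, centered, uniformly bounded variables deviates from its mean by more than $t$ with probability at most $2\exp(-c\min(t^2/\|T\|_F^2,\,t/\|T\|_{\rm op}))$.

Since $\alpha$ and $\gamma'$ are independent, $|\alpha^\top Q\gamma'|\le\rho\Sigma/4$ except with probability $2e^{-c\Sigma}$.

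For the diagonal score, write $\gamma_z=\eta_z\alpha_z+(1-\eta_z)\alpha'_z$. Here the $\eta_z$ are independent Bernoulli variables of mean $\rho$, and $\alpha'$ is an independent copy of $\alpha$. Given $\eta$, the variable $\alpha^\top Q\gamma$ is a quadratic form in $(\alpha,\alpha')$ with the same norm bounds. Its conditional mean is $\sum_z\eta_zQ_{zz}$.

Apply Hanson–Wright given $\eta$, and Hoeffding's inequality to this mean. We get $|\alpha^\top Q\gamma-\rho\operatorname{tr}Q|\le\rho\Sigma/4$ except with probability $4e^{-c\Sigma}$. The theorem follows. ∎

### C.3 Normalizing an embedding

The following is a weak form of Forster's decomposition. We include a proof for completeness.

**Lemma 12.** *Consider a finite nonempty multiset of nonzero vectors in $\mathbb R^d$. There are a subspace $W$ of dimension $t\ge1$, containing at least a fraction $t/d$ of them, and a linear isomorphism $R:W\to\mathbb R^t$, such that*
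$$\operatorname{av}_z\frac{(Rz)(Rz)^\top}{|Rz|^2}\succeq\frac{I_t}{4t}.$$
*The average is over the given vectors that lie in $W$.*

*Proof.* Choose $W$ to maximize the fraction of vectors that it contains divided by its dimension. Keep only the vectors in $W$, and identify $W$ with $\mathbb R^t$. A subspace of dimension $j$ now contains at most a fraction $j/t$ of them.

By finiteness and compactness, there is $\eta>0$ such that no $j+1$ linearly independent vectors of the multiset lie within distance $\eta$ of a subspace of dimension $j$. So the $\eta$-neighborhood of such a subspace also contains at most a fraction $j/t$.

Let $R$ have determinant 1 and singular values $\sigma_1\ge\dots\ge\sigma_t$. Apply the last observation to the span of its last $t-i$ right singular vectors. It shows that at least a fraction $i/t$ of the vectors satisfy $|Rz|\ge\eta\sigma_i$. Hence $f(R)=\operatorname{av}_z\log|Rz|\ge\log\eta$.

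Choose $R$ with $f(R)$ within $0.3/t$ of the infimum. Suppose that the conclusion fails in some direction. Stretch that direction by 2 and rescale to determinant 1. Since $\log(1+3a)\le3a$, this changes $f$ by at most $3/(8t)-(\log2)/t<-0.3/t$, a contradiction. ∎

### C.4 Proof of Theorem 4

**A test polynomial.** For a large constant $C_1$, put
$$J=\lceil\log_2(32d)\rceil,\qquad r=\lceil C_1J^4\Sigma(d)\rceil,\qquad K=3rJ^2.$$
Then $K=O(\Sigma(d)\log^6(2d))=o(D)$. Define
$$p(z)=2^Jz\prod_{j=0}^J(1-2^jz),\qquad P=p^{2r}.$$
The coefficients of $p$ have absolute sum at most $2^{J+(J+1)(J+2)/2}\le e^{J^2}$, because $J\ge5$.

On $[0,2^{-J}]$ we have $|p|\le1$. For $z\in[2^{-J},1]$, some $j\le J$ has $2^jz\in[1/2,1]$, so $|p(z)|\le|p(-z)|/3$. On this interval also $|p(-z)|\ge2$. Therefore
$$P(z)\le1+9^{-r}P(-z)\quad(0\le z\le1),\qquad P(-z)\ge4^r\quad(2^{-J}\le z\le1).\tag{9}$$

**Admissibility.** Let $\psi$ list the monomials in $d$ variables of degree between 1 and $2r(J+2)$. There are at most $(d+1)^{2r(J+2)}\le e^K$ of them. For $\|N\|_{\rm op}\le1$, consider $F(u,v)=P(u^\top Nv)$.

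Its coefficients have absolute sum at most $e^{2rJ^2}d^{4r(J+2)}\le e^{2K}$, and $1\le1+F\le e^K$. On $[-1,1]$,
$$|(\log(1+P))'|\le2r|p'|\le2r(J+2)e^{J^2}.$$
Thus $F$ is admissible with $L=J^2+\log(2r(J+2))$. Since $\Sigma(d)\le d$, we have $L\le CJ^2+\log C_1$, with $C$ independent of $C_1$.

Let $k_0\ge2$ be the least integer with $45C_0\rho^{k_0}J^2\le1$. Then $k_0=O(\log J)$, so $k_0\le D$ for large $n$, and $m_0\le(Ck_0)^{k_0}=d^{o(1)}$ as $d\to\infty$. By Proposition 2, $m_0\le C\Sigma(d)$ for all $d$.

We can now fix $C_1$ so large that each of the three terms in the bound of Theorem 6 is at most $r/15$. With $\delta=1/(16d)$, we also arrange that $r\ge2$ and $\frac38\delta^24^r\ge e^r$.

**Normalized differences.** For a graph $G$, consider the multiset of nonzero differences $x_i(G)-x_j(G)$ over tame pairs. Apply Lemma 12, choosing $(W,R)$ as a function of this multiset alone. If $e=(i,j)$ is tame and its difference is a nonzero vector of $W$, put
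$$u_e(G)=\frac{R(x_i(G)-x_j(G))}{|R(x_i(G)-x_j(G))|}\in\mathbb R^t\subset\mathbb R^d.$$
Otherwise put $u_e(G)=0$. This map is equivariant. Tameness is unchanged by reversing a pair, so $u_{(j,i)}=-u_{(i,j)}$. Define $v$ from $y$ in the same way.

By Lemma 8 and Markov's inequality, whp at least half of the pairs are tame in each graph. Fix such graphs $A,B$ for which the conclusion of Theorem 6 also holds. Write $u_e=u_e(A)$ and $v_e=v_e(B)$.

If a quarter of the differences vanish in either graph, those pairs are inverted for every $M$, and we are done. Otherwise, at least a quarter of the pairs in each graph are tame with a nonzero difference. Writing $t,t'$ for the dimensions of the two subspaces, Lemma 12 gives
$$\operatorname{av}_eu_eu_e^\top\succeq\delta I_t,\qquad\operatorname{av}_ev_ev_e^\top\succeq\delta I_{t'}.\tag{10}$$

**Counting inverted pairs.** Take any $M$. In the new coordinates, its restriction to the two subspaces has the form $\lambda N$, with $\lambda\ge0$, $N\in\mathbb R^{t\times t'}$ and $\|N\|_{\rm op}=1$. If $\lambda=0$, choose any such $N$. By (3), every pair with $u_e^\top Nv_e<0$ is inverted. Let $\beta$ be the fraction of these pairs, and put
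$$X_\pm=\operatorname{av}_eP(\pm u_e^\top Nv_e),\qquad X_0=\operatorname{av}_{e,e'}P(u_e^\top Nv_{e'}).$$

For independent uniform $e,e'$, the variable $u_e^\top Nv_{e'}$ is symmetric and bounded by 1. By (10), its mean square is at least $\delta^2$. It is therefore at most $-\delta/2\le-2^{-J}$ with probability at least $3\delta^2/8$. By (9), $X_0\ge e^r$.

By the same symmetry, replacing $N$ with $-N$ leaves $X_0$ unchanged. Theorem 6, applied to both kernels, gives
$$1+X_+\ge e^{-r/5}(1+X_0),\qquad1+X_-\le e^{r/5}(1+X_0).$$
On the other hand, (9) gives $X_+\le1+9^{-r}X_-+\beta e^K$. Combining these inequalities,
$$\beta e^K\ge(1+X_0)\big(e^{-r/5}-9^{-r}e^{r/5}\big)-2\ge e^{4r/5}-\big(e^{6/5}/9\big)^r-2\ge1.$$
Hence $\beta\ge e^{-K}$, as required. ∎

### C.5 Proof of Corollary 5

For $d=\lfloor\rho^{-(2\pm\varepsilon)\kappa}\log n\rfloor$, Proposition 2 gives
$$\Sigma(d)=\rho^{(\mp\varepsilon+o(1))\kappa}\log n.$$
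For every fixed $c>0$, the factor $\rho^{-c\kappa}$ grows faster than every power of $\ell$. An embedding can be padded with zeros, so it suffices to treat these two dimensions.

The smaller dimension satisfies the hypothesis of Theorem 4. Thus a fraction at least $n^{-o(1)}$ of the pairs is inverted. The second statement follows from the observations after (3).

For the larger dimension, apply Theorem 3 and a union bound. Whp every diagonal score exceeds every off-diagonal score by at least $\rho\Sigma(d)/3$, so the alignment is exact.

It remains to realize the encoder by a GNN. Let $\mathcal K$ be the finite, permutation-invariant set of graphs in which color refinement gives all nodes distinct colors. Whp $A,B\in\mathcal K$ (Babai et al., 1980; Czajka & Pandurangan, 2008).

Azizian & Lelarge (2021, Thm. 4) prove that, on a compact set, equivariant message passing GNNs uniformly approximate every continuous equivariant map that is less separating than equivariant color refinement. The same holds for folklore GNNs of order 2, with a finer test. On $\mathcal K$, the list of refined node colors determines the labeled graph, so every equivariant map qualifies. A sufficiently close approximation of our encoder on $\mathcal K$ keeps every diagonal score above every off-diagonal score. ∎
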